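# Block-Coordinate Methods Can Diverge with Fresh Estimates of Local Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive gradient descent takes its stepsize from a secant estimate of local smoothness. The method A-BCGD-n of Wang and Yin gives each block of variables its own copy of this rule. A block's estimate can then go stale, because the other blocks change its gradient while it waits. We ask whether the method converges when this never happens, and show that it need not. For every deterministic block-wise rule that keeps a safety margin below the secant step and does not stall, we construct a $C^\infty$ strongly convex function of two variables on which the iterates tend to infinity, although neither block ever changes the gradient of the other. A single function defeats cyclic, shuffled and, with high probability, random selection. For A-BCGD-n itself, we obtain exponential divergence on a globally smooth function, from an open set of initializations. Staleness causes a separate failure: it can make convergence sublinear at condition numbers arbitrarily close to one.

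## 1 Introduction

Secant stepsizes let gradient descent run without a Lipschitz constant, function values or a linesearch. Malitsky and Mishchenko [6] proved that the rule

$$\alpha_k=\min\Big\{\alpha_{k-1}\sqrt{1+\frac{\alpha_{k-1}}{\alpha_{k-2}}},\ \frac{\|x_k-x_{k-1}\|}{2\|\nabla f(x_k)-\nabla f(x_{k-1})\|}\Big\}\tag{1}$$

converges on every convex, locally smooth function that has a minimizer. Since blocks of variables may have very different scales, Wang and Yin [14] proposed to run (1) separately on each block. Their method A-BCGD-n samples a block, updates it $N\ge2$ times, and stores its stepsize and gradient until the next visit.

They observe that on a separable objective the method splits into independent copies of (1). They also identify what changes on a general objective. When a block is revisited, its gradient difference includes the effect of the other blocks, so it no longer measures the block's own smoothness. This suggests a question.

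> *Suppose that, along a run, no update of one block ever changes the gradient of another, just as in the separable case. Must the run converge?*

The answer is no, and more cautious stepsizes do not help. We show that the failure is

1. **general**: it affects every deterministic block-wise rule satisfying two mild conditions, including those of [5, 6, 7, 14], however small the safety factor and however large $N$;

2. **robust**: A-BCGD-n can diverge exponentially on a globally smooth, strongly convex function from an open set of initializations, on every path under cyclic or shuffled selection and in expectation under random selection;

3. **distinct from staleness**: stale estimates do a different kind of harm, destroying linear convergence on runs where the objective decreases at every step.

The mechanism of divergence is as follows. A block that steps onto a steep wall retreats by only a fraction of that step, and it may be left on the wall with a tiny stepsize. On its own it would eventually come down. With two blocks, the wall can be tilted so that it pushes the second block, which meanwhile runs onto a higher wall. We tilt the second wall by exactly the amount that keeps the first block's gradient unchanged. Repeating this gives an outward spiral.

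These results contradict the linear rate stated in [14, Theorem 3.2], for any finite constant. They also contradict the boundedness of the iterates on which the proofs of [14, Theorems 3.1 and 3.3] rest. Inequality (9) of that paper asserts $\langle[\nabla f(x)]_\sigma,[x^*-x]_\sigma\rangle\le f^*-f(x)$, which fails for $f=\frac12\|x\|^2$, $x=(0,1)$, $\sigma=1$. The guarantees for cyclic and shuffled selection that [14] leaves for future work are ruled out as well.

Section 2 reviews earlier work. Section 3.2 states the general divergence theorem, and Section 3.3 states the two results specific to A-BCGD-n. The proofs are in the Appendix.

## 2 Related Work in Literature

### 2.1 Adaptive first-order methods

Rule (1) was extended to larger steps and to composite problems in [5, 7]. The closest negative result we know is [7, Theorem 1]: without the first term of (1), the method can diverge on a convex function of one variable. Our theorem covers rules that keep this term and provably converge on a single block.

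We build the first counterexample by choosing gradients before the function, as in the resisting oracles of Nemirovski and Yudin [9]. The idea of tilted walls comes from the nonsmooth examples on which sign descent fails [4]. Prescribing a symmetric planar orbit, interpolating it, and proving it stable follows the treatment of the heavy-ball method in [3]. The new ingredient is a way to join two scalar histories into one convex function so that neither block detects the other, for all sufficiently fair update orders at once.

### 2.2 Block-coordinate descent

Several block methods adapt successfully by other means. Nesterov [10] backtracks on coordinate Lipschitz constants. Pérez-Aros and Torregrosa-Belén [11] handle local smoothness by enforcing sufficient decrease. Seraghiti [13] analyzes AdaGrad-type steps under block Lipschitz continuity of the gradient. Wei, Cai and Diakonikolas [15] give a linesearch-free cyclic method based on information delayed by a full cycle. These results do not cover independent copies of (1).

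On the negative side, Powell [12] showed that exact cyclic minimization can cycle on a nonconvex function. Bolte and Pauwels [2] gave a smooth convex example with bounded, nonconvergent iterates. Our objectives are strongly convex, and in the divergent examples their values tend to infinity. The growing waiting times in our third theorem resemble those near an attracting heteroclinic cycle [8].

## 3 Main Results

### 3.1 Notation

We work in the smallest possible setting: $f:\mathbb R^2\to\mathbb R$, with two scalar blocks. We call $f$ *smooth* if $\nabla f$ is globally Lipschitz, and we denote its minimizer by $x^*$.

As in [14], a run begins with the full step $x_0=x_{-1}-\alpha_0\nabla f(x_{-1})$. For $t\ge1$, a *schedule* says whether $x_t$ is obtained by updating the first block, the second, or both. The *clock* $c_\sigma(t)$ counts the updates that block $\sigma$ has received, so $c_\sigma(-1)=0$ and $c_\sigma(0)=1$. A schedule is *$\beta$-fair* if

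$$1/\beta\le c_1(t)/c_2(t)\le\beta\qquad\text{for all }t\ge0.$$

Cyclic, shuffled and random selection update each selected block $N$ times. Shuffled selection may use a new permutation in every epoch, and random selection is independent and uniform. The *simultaneous* schedule always updates both blocks.

Each block has a *history* $(u_j,g_j,\alpha_j)_{j\ge0}$, indexed by its own clock. It lists the block's values, the partial derivatives it used, and its stepsizes:

$$u_{j+1}=u_j-\alpha_jg_j,\qquad L_j=\frac{|g_j-g_{j-1}|}{|u_j-u_{j-1}|},\qquad\theta_j=\frac{\alpha_j}{\alpha_{j-1}}.\tag{2}$$

In this notation, both branches of [14, Algorithm 1] read

$$\alpha_j=\min\Big\{\alpha_{j-1}\sqrt{1+\theta_{j-1}},\ \frac1{2L_j}\Big\},\qquad\theta_0=+\infty.\tag{3}$$

We call the two terms the *cap* and the *secant term*. The proximal method A-BCPG-n reduces to (3) when its nonsmooth term is zero, so our results apply to it too.

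A run is *undisturbed* if every update of one block alone leaves the partial derivative of the other block unchanged. In such a run no estimate is stale: $L_j$ has the value that it had immediately after the block's own previous update.

### 3.2 Secant-limited rules

A *block-wise rule* chooses $\alpha_j>0$, for $j\ge1$, as a deterministic function of the block's own data $u_0,g_0,\dots,u_j,g_j$. It need only be defined when the gradients and secants are nonzero. We call it *secant-limited* if there are constants $0<\gamma<1\le C$ such that:

- **(R1)** $\alpha_jL_j\le C$ always, and $\alpha_jL_j\le\gamma$ whenever $\alpha_{j-1}L_j\ge C$;
- **(R2)** $\sum_j\alpha_j=\infty$ whenever $L_j$ is eventually constant.

Condition (R1) requires a safety margin only after a step has proved far too long. Condition (R2) says that the rule does not stall on a quadratic.

Rule (3) qualifies, because $\min\{\alpha_{j-1},1/(2L_j)\}\le\alpha_j\le1/(2L_j)$. It still qualifies if $1/2$ is replaced by any $\gamma\in(0,1)$, or if the cap is replaced by $\alpha_{j-1}\sqrt{1+\theta_{j-1}/2}$. The very cautious rule $\alpha_j=\min\{\alpha_{j-1},\gamma/L_j,1/j\}$ qualifies too. Lemma A.1 verifies the conditions for the larger stepsizes of [5, 7].

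**Theorem 3.1.** *Fix a secant-limited rule, $\alpha_0>0$, and an integer $\beta\ge1$. There is a $C^\infty$, $1$-strongly convex function $f:\mathbb R^2\to\mathbb R$ such that, under every $\beta$-fair schedule, the run from $x_{-1}=0$ is undisturbed and $\|x_t\|\to\infty$.*

*In particular, given $N\ge1$ and $\delta>0$, one function gives this conclusion for cyclic, shuffled and simultaneous updates, and with probability at least $1-\delta$ for random selection.*

### 3.3 A-BCGD-n

The function in Theorem 3.1 is locally smooth, as assumed in [5, 6, 7, 14]. For rule (3), neither global smoothness nor a generic initialization restores convergence.

**Theorem 3.2.** *For every $N\ge1$ there are a smooth, strongly convex $f:\mathbb R^2\to\mathbb R$, a nonempty open set $U\subset\mathbb R^2\times(0,\infty)$, and $c>0$ such that rule (3) has the following properties for all $(x_{-1},\alpha_0)\in U$.*

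*(a) Under cyclic, shuffled or simultaneous updates, the run is undisturbed and*
$$\|x_t-x^*\|\ge c\,(1.1)^t\qquad\text{for all }t\ge0.$$

*(b) Under random selection, $\mathbb E\|x_t-x^*\|\ge c\,(1.1)^t$ for all $t\ge0$.*

Part (b) holds under any convention for sample paths on which (3) is undefined.

The last theorem shows what staleness does. While one block recovers from a small stepsize, the other solves its subproblem very accurately and its steps become very short. When its gradient then changes, (3) attributes the change to the last short step, and its stepsize collapses in turn. Errors shrink by a factor of about $2$ per update, whereas stepsizes recover by at most the golden ratio. Each collapse is therefore deeper than the one before.

**Theorem 3.3.** *Let $N\ge2$ and $\delta>0$. There are an $L$-smooth, $\mu$-strongly convex $f:\mathbb R^2\to\mathbb R$ with $L/\mu\le1+\delta$, a point $x_{-1}$, and constants $c,p>0$ with the following property. Under random selection and with $\alpha_0=1/2$, with probability at least $1-\delta$, rule (3) decreases $f$ at every step and yet*
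$$\|x_t-x^*\|\ge c\,t^{-p}\qquad\text{for all }t\ge1.$$

## 4 Conclusion

Fresh block-wise estimates of smoothness do not ensure convergence. Within the iteration (2), a deterministic, non-stalling rule that converges on all locally smooth, strongly convex functions must either violate (R1) or use information beyond the block's own history. Linesearch methods avoid the obstruction by discarding a bad step before another block moves.

Theorem 3.1 does not cover randomized stepsizes or rules that take the full secant step. The condition number in Theorem 3.2 is very large, and the proof of part (b) uses rare sample paths. We do not know whether randomly sampled A-BCGD-n can diverge with positive probability on a globally smooth, strongly convex function.

## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. 2nd ed. Springer, 2017.

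[2] J. Bolte and E. Pauwels. "Curiosities and counterexamples in smooth convex optimization". arXiv:2001.07999 (2020).

[3] B. Goujaud, A. Taylor, and A. Dieuleveut. "Provable non-accelerations of the heavy-ball method". arXiv:2307.11291 (2023).

[4] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. "Error feedback fixes SignSGD and other gradient compression schemes". In: *International Conference on Machine Learning*. 2019.

[5] P. Latafat, A. Themelis, and P. Patrinos. "On the convergence of adaptive first order methods: proximal gradient and alternating minimization algorithms". arXiv:2311.18431 (2023).

[6] Y. Malitsky and K. Mishchenko. "Adaptive gradient descent without descent". In: *International Conference on Machine Learning*. 2020.

[7] Y. Malitsky and K. Mishchenko. "Adaptive proximal gradient method for convex optimization". arXiv:2308.02261 (2023).

[8] R. M. May and W. J. Leonard. "Nonlinear aspects of competition between three species". In: *SIAM Journal on Applied Mathematics* 29 (1975).

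[9] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] Y. Nesterov. "Efficiency of coordinate descent methods on huge-scale optimization problems". In: *SIAM Journal on Optimization* 22 (2012).

[11] P. Pérez-Aros and D. Torregrosa-Belén. "Randomized block proximal method with locally Lipschitz continuous gradient". arXiv:2504.11410 (2025).

[12] M. J. D. Powell. "On search directions for minimization algorithms". In: *Mathematical Programming* 4 (1973).

[13] G. Seraghiti. "bAdag: an adaptive block coordinate gradient method for smooth nonconvex functions". arXiv:2606.11791 (2026).

[14] Y. Wang and W. Yin. "Block-coordinate descent methods with adaptivity to local smoothness". Preprint (2023).

[15] Y. Wei, X. Cai, and J. Diakonikolas. "Adaptive delayed-update cyclic algorithm for variational inequalities". arXiv:2603.29128 (2026).

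## A Proofs

Let $\varphi=(1+\sqrt5)/2$. Put $e_0=(1,0)$, $e_1=(0,1)$ and $e_{n+2}=-e_n$ for $n\in\mathbb Z$.

The first two proofs use a *replay principle*. Suppose that two scalar histories obey the rule with the same initial stepsize, and that

$$\nabla f(u^1_i,u^2_j)=(g^1_i,g^2_j)\tag{4}$$

for every clock pair $(i,j)$ that the schedule visits. By induction on $t$, the run from $(u^1_0,u^2_0)$ is then $x_t=(u^1_{c_1(t)},u^2_{c_2(t)})$. It is undisturbed, since each component of (4) depends on one clock only.

### A.1 Proof of Theorem 3.1

*Proof.* Set $\kappa=(1-\gamma)/4$ and $K=3+3C/\kappa$.

We build the two histories in stages. Stage $n\ge0$ consists of the indices $\tau_n\le j<\tau_{n+2}$ of the block parallel to $e_n$. When discussing it, we write $v_j,q_j$ for that block's $u_j,g_j$ measured along $e_n$, that is, multiplied by $(-1)^{\lfloor n/2\rfloor}$. We will have $q_j>0$ throughout the stage, so $v_j$ decreases. Each stage also produces a convex $C^\infty$ function $\psi_n$ such that

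$$q_j=v_j+\psi_n'(v_j)\qquad(\tau_n\le j<\tau_{n+2}).\tag{5}$$

Alongside, we build convex $C^\infty$ functions $H_n$ on $\mathbb R^2$.

Start with $\tau_0=\tau_1=0$ and $\tau_2=\tau_3=1$, and with $u_0=0$, $g_0=1$ in both blocks. Put $\psi_0(v)=\psi_1(v)=v$ and $H_1(x)=\langle e_0+e_1,x\rangle$.

**Step 1: the parameters of stage $n\ge2$.** The earlier stages determine $\tau=\tau_n$, the position $v_\tau$, and $\tau_{n+1}$. Define

$$r=v_\tau-v_{\tau-1}>0,\qquad w_n=v_{\tau-1}+\kappa r,\qquad T_n=\beta\tau_{n+1}.$$

We maintain the invariant

$$w_n>w_n^-:=\max\{n-3,v_0,\dots,v_{\tau-1}\}.\tag{6}$$

It holds for $n=2,3$, where $w_n=\kappa\alpha_0$ and $w_n^-=0$.

Let $B\ge n$ bound the absolute values of all positions constructed so far in both blocks, and put $X=2B/\kappa$. Consider

$$\ell(x)=\psi_{n-1}(\langle e_{n-1},x\rangle)+M(\langle e_n,x\rangle-w_n).$$

By (6) and compactness, we can choose $M\ge\max\{2X,2C|g_{\tau-1}|\}$ so large that, on $[-B,B]^2$,

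$$\ell\le H_{n-1}-2\ \text{ where }\langle e_n,x\rangle\le w_n^-,\qquad \ell\ge H_{n-1}+2\ \text{ where }\langle e_n,x\rangle\ge w_n+\kappa r.\tag{7}$$

**Step 2: the history.** Give the rule the gradients

$$q_{\tau+i}=v_{\tau+i}+MK^{\max\{T_n-i,0\}},\qquad i=0,1,\dots,$$

and let $\tau_{n+2}$ be the first index $j>\tau$ with $v_j<-X$. During the stage $|v_j|\le X\le M/2$, so $q_j\ge M/2$.

Since $q_{\tau-1}<0$, we have $\alpha_{\tau-1}L_\tau=1+q_\tau/|q_{\tau-1}|\ge C$. By (R1), the first step has length

$$\alpha_\tau q_\tau\le\gamma r\,\frac{q_\tau}{q_\tau+|q_{\tau-1}|}<\gamma r.$$

For $\tau<j\le\tau+T_n$ we have $q_j/q_{j-1}\le3/K$, so (R1) gives

$$\frac{\alpha_jq_j}{\alpha_{j-1}q_{j-1}}\le\frac{Cq_j}{q_{j-1}-q_j}\le\frac{3C}{K-3}=\kappa.$$

These steps have total length at most $\gamma r/(1-\kappa)\le(1-2\kappa)r$. Hence

$$v_{\tau+i}\ge w_n+\kappa r\quad(0\le i\le T_n),\qquad\tau_{n+2}>\tau_n+T_n.\tag{8}$$

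For the rest of the stage $L_j=1$ and $q_j\ge M/2$. By (R2), $\tau_{n+2}$ is finite.

We check (6) for $n+2$, where the orientation is reversed. The last step of stage $n$ then runs from a position at least $-B$ to one above $X$. Thus $w_{n+2}>\kappa X-B=B\ge n$, so $w_{n+2}$ exceeds $n-1$ and all positions before stage $n$. It also exceeds the positions in stage $n$, which are increasing in the new orientation.

**Step 3: the function.** The points $v_\tau>\dots>v_{\tau+T_n}$ carry the decreasing slopes $MK^{T_n},\dots,M$. Integrating a nondecreasing $C^\infty$ interpolant of these slopes gives a convex $\psi_n$ that satisfies (5) and equals $M(v-w_n)$ for $v\le v_{\tau+T_n}$. Put

$$F_n(x)=\psi_{n-1}(\langle e_{n-1},x\rangle)+\psi_n(\langle e_n,x\rangle).$$

Then $F_n\ge\ell$, with equality where $\langle e_n,x\rangle\le w_n$. So (7) holds with $F_n$ in place of $\ell$.

Fix a convex $C^\infty$ function $\omega$ with $\omega(s)=|s|$ for $|s|\ge1$. The function $S(a,b)=\frac12(a+b+\omega(a-b))$ is convex and nondecreasing in each argument, and it equals $\max\{a,b\}$ when $|a-b|\ge1$. Therefore $H_n=S(H_{n-1},F_n)$ is convex and $C^\infty$. This completes stage $n$.

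Let $\mathcal C_1=\{0\}$. For $n\ge2$, let $\mathcal C_n$ be the finite set of points at which the block of stage $n$ has an index in $[\tau_n,\tau_n+T_n]$ and the other block has an index in stage $n-1$. By (6)–(8):

- $H_n=F_n$ near $\mathcal C_n$;
- $H_n=H_{n-1}$ near $\mathcal C_1\cup\dots\cup\mathcal C_{n-1}$ and on $\{\|x\|_\infty\le n-3\}$.

The sequence $H_n$ is thus eventually constant on every bounded set. Consequently

$$f(x)=\tfrac12\|x\|^2+\lim_nH_n(x)$$

is $C^\infty$ and $1$-strongly convex. By (5), it satisfies (4) on every $\mathcal C_n$.

**Step 4: the schedules.** Consider the clocks of a $\beta$-fair schedule at a time $t\ge0$. They lie in stages $n>n'\ge2$ of opposite parity. Call these clocks $i$ and $j$, respectively.

If $n'\le n-3$, then $i\le\beta j<\beta\tau_{n-1}=T_{n-2}<\tau_n$, a contradiction. Hence $n'=n-1$, and

$$\tau_n\le i\le\beta j<\beta\tau_{n+1}=T_n.$$

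The corresponding point lies in $\mathcal C_n$, so the replay principle applies. Both clocks tend to infinity, hence so does $n$. On $\mathcal C_n$ we have $\|x\|\ge w_n>n-3$, which proves divergence.

Cyclic, shuffled and simultaneous schedules are $(N+1)$-fair. Under random selection, $c_1(t)/c_2(t)\to1$ almost surely, so this ratio and its inverse are almost surely bounded. For large $\beta$, the schedule is therefore $\beta$-fair with probability at least $1-\delta$. □

**Lemma A.1.** *Write $s_j=\alpha_{j-1}L_j$. Let $a>0$, $d\ge0$, $0<\gamma_0<1$ and $0\le\theta_0<\infty$, and let $b_j$ be uniformly bounded functions of the history. With the convention $1/0=\infty$, the rule*

$$\theta_j=\min\Big\{\sqrt{a+\theta_{j-1}},\ \frac{\gamma_0}{\sqrt{\max\{s_j^2+b_js_j-d,\,0\}}}\Big\}$$

*is secant-limited.*

Algorithm 2 of [7] has $(a,\gamma_0^2,d)=(\frac23,\frac12,\frac12)$ and $b_j=0$. The method AdaPG$^{q,r}$ of [5], where $q>r\ge\frac12$, has $(a,\gamma_0^2,d)=(\frac1q,1-\frac rq,2r-1)$ and $|b_j|\le2|r-1|$.

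*Proof.* The first term bounds all $\theta_j$ by a constant $\bar\theta$. The second gives $\alpha_jL_j=\theta_js_j\le(1+\gamma_0)/2$ once $s_j$ is at least some constant $\bar s$. So (R1) holds with $C=\max\{1,\bar s,\bar\theta\bar s\}$.

Suppose that $L_j$ is eventually constant and $\sum\alpha_j<\infty$. Then $s_j\to0$, so eventually $\theta_j\ge\min\{2,\sqrt{a+\theta_{j-1}}\}$. This forces $\liminf\theta_j>1$, contradicting $\alpha_j\to0$. □

### A.2 Proof of Theorem 3.2

*Proof.* Let $m$ be a large multiple of $N$, and put $P=28m$. Asymptotic notation refers to $m\to\infty$. Lemma A.2 below supplies a number $\lambda$ and a two-sided *reference history* $(u_j,g_j,\alpha_j)_{j\in\mathbb Z}$. It obeys (2) and the recursion in (3) at every index, and it has these properties.

- **(P1)** $(u_{j+P},g_{j+P},\alpha_{j+P})=(-\lambda u_j,-\lambda g_j,\alpha_j)$, and $\lambda\ge400^m$.
- **(P2)** On $0\le j<P$, both $u_j$ and $g_j>0$ are strictly decreasing. We have $g_0=81^m$, $g_j=1-o(1)$ for $4m\le j<18m$, and $g_j=\frac1{20}-o(1)$ for $18m\le j<P$.
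- **(P3)** $u_{-1}=\varphi+o(1)$, $u_0=u_{-1}+1$, $u_{15m}\ge u_0-0.7$, $u_{18m-1}<0$, and $|u_{18m}|=o(\lambda)$.
- **(P4)** The secant term attains the minimum at $j=4m$ and $j=18m$.

**Step 1: one wall.** Choose $\mu>0$ small enough for Lemma A.3, and so small that the numbers $p_j=g_j-\mu u_j$, $0\le j<P$, are positive, decreasing and within $1/m$ of $g_j$. Let $\Psi$ be the convex piecewise affine function with slope $p_j$ near $u_j$ and kinks at the midpoints of consecutive $u_j$. Normalize it by $\Psi(u_{-1}+0.1)=0$.

Its slopes lie in $(0,g_0]$. They are at least $1-o(1)$ on $[u_{-1},\infty)$, at most $1+o(1)$ to the left of $u_{4m}$, and at most $\frac1{20}+o(1)$ to the left of $u_{18m}$. Since $u_{P-1}=-\lambda u_{-1}$ and $\varphi/20<0.1$, we obtain

$$\begin{aligned}
\Psi(u_i)&\ge0.2-o(1)&&(0\le i\le15m),&\qquad\Psi(s)&\le-0.05&&(s\le u_{-1}),\\
\Psi(u_j)&\ge-0.1\lambda&&(0\le j<P),&\Psi(s)&\le g_0|s|&&(s\in\mathbb R).
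\end{aligned}\tag{9}$$

**Step 2: a spiral of walls.** Define

$$\Psi_n(x)=\lambda^n\Psi(\lambda^{-n/2}\langle e_n,x\rangle),\qquad F_n=\Psi_{n-1}+\Psi_n,\qquad H=\sup_{n\in\mathbb Z}F_n.$$

For fixed $x$, (9) gives $\Psi_n(x)<0$ for large $n$, and $\Psi_n(x)\le\lambda^{n/2}g_0\|x\|$ for all $n$. Thus $H$ is finite and convex. The linear map $A$ with $Ae_n=\sqrt\lambda\,e_{n+1}$ satisfies $H(Ax)=\lambda H(x)$.

Put

$$z(i,j)=(u_i,-\lambda^{-1/2}u_j),\qquad G(i,j)=(g_i,-\lambda^{-1/2}g_j).$$

Call $(i,j)$ a *base pair* if $0\le i\le15m$ and $0\le j<P$. For such a pair, $|u_i|\le3$ and $|u_j|\le\lambda u_{-1}$. At $z(i,j)$ we have

$$\Psi_{2k}=\lambda^{2k}\Psi\big((-\lambda)^{-k}u_i\big),\qquad\Psi_{2k-1}=\lambda^{2k-1}\Psi\big((-\lambda)^{-k}u_j\big).$$

Hence (9) yields

$$\Psi_0\ge0.2-o(1),\quad\Psi_{-1}\ge-0.1,\quad\Psi_n\le-1\ \ (n\ge1),\quad\Psi_n\le\frac{3g_0}\lambda=o(1)\ \ (n\le-2).$$

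It follows that $F_0-F_1\ge0.9$ and $F_0-F_{-1}\ge0.2-o(1)$. Moreover $F_0\ge0.1-o(1)$, while $F_n\le o(1)$ uniformly for $|n|\ge2$. So $F_0$ strictly exceeds $\sup_{n\ne0}F_n$ at this point. That supremum is finite and convex, hence continuous. Therefore $H=F_0$ near $z(i,j)$, where it is affine with gradient $G(i,j)-\mu z(i,j)$.

**Step 3: smoothing.** Let $H_\eta(x)=\min_y\{H(y)+\|x-y\|^2/(2\eta)\}$ be the Moreau envelope. It is convex and $1/\eta$-smooth, and $\nabla H_\eta(x)=p$ if and only if $p\in\partial H(x-\eta p)$ [1]. There are finitely many base pairs, so for small $\eta$ we have $\nabla H_\eta=\nabla H$ near all their points. Set

$$f(x)=\tfrac\mu2\|x\|^2+H_\eta(x).$$

Since $A/\sqrt\lambda$ is a rotation, $f(Ax)=\lambda f(x)$ and $\nabla f(Ax)=A\nabla f(x)$. In particular, $x^*=0$.

By (P1), $A$ acts on both $z$ and $G$ through the index map $(i,j)\mapsto(j,i+P)$. Consider the strip

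$$\mathcal S=\{(i,j):13m\le j-i\le15m\}.$$

For a pair in $\mathcal S$, the sequence $\dots,j-P,i,j,i+P,\dots$ has gaps in $[13m,15m]$. Its first nonnegative term and the next term form a base pair. Thus every pair in $\mathcal S$ is the image of a base pair under a power of the index map.

That map adds $P$ to $i+j$, and $A$ multiplies norms by $\sqrt\lambda$. So there are $\varepsilon,c'>0$ such that, for all $(i,j)\in\mathcal S$,

$$\begin{gathered}
\|z(i,j)\|\ge c'\lambda^{(i+j)/(2P)},\\
\nabla f(x)=G(i,j)+\mu(x-z(i,j))\quad\text{if }\|x-z(i,j)\|\le\varepsilon\|z(i,j)\|.
\end{gathered}\tag{10}$$

We may take $\varepsilon\le1/2$.

**Step 4: the runs.** Start the first block at reference index $4m-1$. Start the second at index $18m-1$, with its positions and gradients multiplied by $-\lambda^{-1/2}$. By (P4), initializing $\theta$ at $+\infty$ changes neither history.

For now, give each block its own reference stepsize initially. As long as

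$$|c_1(t)-c_2(t)|\le m,\tag{11}$$

the reference indices stay in $\mathcal S$, and (10) lets us apply the replay principle.

The same holds after any sufficiently small change of the initial positions and stepsizes. Indeed, the perturbed histories of Lemma A.3 stay in the balls of (10), because $|i-j|$ is bounded on $\mathcal S$, and they satisfy (4) there. Since $c_1(t)+c_2(t)\ge t$ and $\lambda^{1/(2P)}\ge400^{1/56}>1.11$, all these runs satisfy $\|x_t\|\ge c\,(1.11)^t$ for as long as (11) holds.

To obtain a common initial stepsize, replace $f(y_1,y_2)$ by $f(y_1,by_2)$ with $b>0$. Rule (3) is invariant under this change, with the second block's stepsizes divided by $b^2$. Choose $b$ to make the two initial reference stepsizes equal. Smoothness, strong convexity and the lower bound are preserved, with new constants. This gives the open set $U$.

The schedules in (a) satisfy (11) for all $t$, which proves (a).

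For (b), let $h=m/N$. The sequence $W_k=(c_1(Nk)-c_2(Nk))/N$ is a simple random walk. Let $E_k$ be the event that $|W_l|<h$ for all $l\le k$. The cosine addition formula gives

$$\mathbb P(E_k)\ge\mathbb E\Big[\mathbf 1_{E_k}\cos\frac{\pi W_k}{2h}\Big]=\cos^k\frac\pi{2h}.$$

On $E_{\lfloor t/N\rfloor}$, condition (11) holds up to time $t$. Taking $m$ large enough that $1.11\cos(\pi/(2h))\ge1.1$ proves (b). □

**Lemma A.2.** *For all large $m$, there is a reference history satisfying (P1)–(P4).*

*Proof.* In terms of $\rho_j=g_j/g_{j-1}$, the recursion in (3) is

$$\theta_j=\min\Big\{\sqrt{1+\theta_{j-1}},\ \frac1{2|1-\rho_j|}\Big\}.\tag{12}$$

Set $g_0=81^m$, and prescribe the following ratios for $1\le j<P$.

| index $j$ | $\rho_j$ | resulting $\theta_j$ | strictly smaller term |
|---|---|---|---|
| $1,\dots,4m$ | $1/3$ | $3/4$ | secant |
| $18m$ | $1/20$ | $10/19$ | secant |
| all others | $1-m^{-2}$ | $\sqrt{1+\theta_{j-1}}$ | cap |

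These $\theta_j$ do not depend on $\theta_0\ge0$. Along consecutive cap steps, $0\le\varphi-\theta_j\le(\varphi-\theta_{j-1})/2$, so a product of $l$ such ratios is $\Theta(\varphi^l)$. Therefore

$$\Pi:=\prod_{j=1}^{P-1}\theta_j=\Theta\big((3/4)^{4m}\varphi^{24m}\big)\to\infty.$$

Put $R=\Pi/2-1$ and $\rho_P=-R$. Then $\theta_P=1/\Pi$, so the stepsize returns to its initial value. Also $g_P=-\lambda g_0$, where

$$\lambda=Rg_{P-1}/g_0=\Theta\big((\varphi^{24}/256)^m\big),\qquad\varphi^{24}/256>400.$$

Extend $\rho_j$ and $\theta_j$ periodically. Scale the stepsizes so that $\alpha_{-1}g_{-1}=-1$, and put $u_j=-\sum_{i<j}\alpha_ig_i$. The series converges geometrically. This gives (P1), (P2), (P4) and $u_0=u_{-1}+1$.

The step lengths $r_j=\alpha_jg_j$ satisfy $r_0=R/(2+2R)\in[\frac14,\frac12]$ and $r_{P-1}=\lambda$, together with

$$r_j=4^{-j}r_0\quad(0\le j\le4m),\qquad r_j=\Theta(256^{-m}\varphi^{j-4m})\quad(4m\le j<P).$$

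Since $\varphi^{11}<256$, we get $u_0-u_{15m}\le\frac23+o(1)$. Since $\varphi^{14}>256$, both $u_0-u_{18m-1}$ and $u_0-u_{18m}$ are $\Theta((\varphi^{14}/256)^m)$. This quantity tends to infinity and is $o(\lambda)$.

Finally, $u_{P-1}=-\lambda u_{-1}$ gives

$$(\lambda+1)u_{-1}=\sum_{j=0}^{P-2}r_j-1.$$

For fixed $i$ we have $r_{P-1-i}/\lambda\to\varphi^{-i}$. By the estimates above and dominated convergence, $u_{-1}\to\sum_{i\ge1}\varphi^{-i}=\varphi$. □

**Lemma A.3.** *Let $m$ be large and then $\mu>0$ small. Consider histories that obey (2) and (3) with gradients $\tilde g_j=g_j+\mu(\tilde u_j-u_j)$, started at index $4m-1$ or $18m-1$ with $\theta=+\infty$. For every $\varepsilon'>0$, if the initial position and stepsize are close enough to their reference values, then $|\tilde u_j-u_j|\le\varepsilon'\lambda^{j/P}$ at all later indices.*

*Proof.* Consider the return map

$$\mathcal R_\mu:(\tilde u_0,\log\tilde\alpha_0)\mapsto(-\tilde u_P/\lambda,\log\tilde\alpha_P).$$

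The reference history gives a fixed point for every $\mu$. Near it, the map does not depend on $\tilde\theta_0$, because the secant term of (12) at $j=1$ is below one. The map is $C^\infty$ in its argument and in $\mu$, because every minimum in (12) is strict. By (P1) and continuity over finitely many steps, it suffices to show that its Jacobian at the fixed point has spectral radius below one.

For $\mu=0$, the ratios $\theta_j$ are unaffected by the perturbation, and the Jacobian is

$$\begin{pmatrix}-1/\lambda&(1+1/\lambda)u_0\\0&1\end{pmatrix}.$$

Its simple eigenvalue $1$ has right eigenvector $(u_0,1)$ and left eigenvector $(0,1)$. Along the right eigenvector, the variation of $\tilde u_j$ at $\mu=0$ is $u_j$. For small $\mu$, the variation of $\log\tilde\theta_j$ in this direction is therefore $\mu d_j+O(\mu^2)$, where differentiating (12) gives

$$d_j=\begin{cases}\dfrac{\rho_j}{1-\rho_j}\Big(\dfrac{u_j}{g_j}-\dfrac{u_{j-1}}{g_{j-1}}\Big)&\text{at secant steps},\\[2ex]\dfrac{\theta_{j-1}}{2(1+\theta_{j-1})}\,d_{j-1}&\text{at cap steps}.\end{cases}$$

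The derivative of that eigenvalue with respect to $\mu$ at zero is thus $\sum_{j=1}^Pd_j$.

The terms with $j\le4m$ sum in absolute value to $O(1)$, and $d_{18m}=o(\lambda)$. Each cap step at least halves $|d_j|$. Hence $\sum_{j<P}|d_j|=o(\lambda)$, whereas

$$d_P=-\frac R{1+R}\Big(\frac{u_0}{g_0}+\frac{\lambda u_{-1}}{g_{P-1}}\Big)\le-\lambda.$$

The derivative is negative, so both eigenvalues lie strictly inside the unit circle for small $\mu>0$. □

### A.3 Proof of Theorem 3.3

*Proof.* Let $\chi$ be an even $C^\infty$ function that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,\frac18]$, and vanishes on $[\frac14,\infty)$. Fix a small $\varepsilon>0$.

The *coordinates of level $n\ge0$* are $(v,w)=\varepsilon^{-n}([x]_1,[x]_2)$ for even $n$, with the two blocks exchanged for odd $n$. Define

$$B_n(x)=\varepsilon^{2n+1}\chi(v-1)\,w\chi(w),\qquad f(x)=\tfrac12\|x\|^2-\sum_{n\ge0}B_n(x).$$

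The $B_n$ have disjoint supports, and their Hessians are uniformly $O(\varepsilon)$. For small $\varepsilon$, the function $f$ is thus $L$-smooth and $\mu$-strongly convex with $0.99\le\mu\le L\le1.01$ and $L/\mu\le1+\delta$. Its minimizer is $0$.

Passing to level-$n$ coordinates and dividing $f$ by $\varepsilon^{2n}$ leaves the stepsizes unchanged. For $0.1\le v\le\frac98$ and $0\le w\le\frac3{4\varepsilon}$, the rescaled objective is

$$\tfrac12(v^2+w^2)-\varepsilon\chi(v-1)\,w\chi(w).\tag{13}$$

**Step 1: two bounds.** Suppose that $\theta_1\le\varphi$ in both blocks, which we verify in Step 3. Then $\theta_j\le\varphi$ for all $j\ge1$.

Every update after the first in an outer iteration uses a secant along a coordinate line, so its stepsize is at most $1/1.98$. Since $N\ge2$, the first update follows, in the block's own history, either such an update or the initial step. Hence

$$\alpha_j\le\varphi/1.98<0.82,\qquad|u_{j+1}-u_j|\le(\theta_j+\tfrac12)|u_j-u_{j-1}|\le3|u_j-u_{j-1}|.\tag{14}$$

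The second bound uses $|g_j|\le|g_{j-1}|+|g_j-g_{j-1}|$ and (3). The first bound implies that $f$ decreases at each step.

**Step 2: one phase.** Say that *phase $n$ starts with depth $d$* if, in level-$n$ coordinates:

- $|v-1|$ and the length of the last step of $v$ are at most $e^{-d}$;
- $w$ has just been updated, with stepsize at least $1/50$, and $\varepsilon<w\le\frac3{4\varepsilon}$.

The phase ends when $v\le\frac34$ for the first time. We claim that for large $d$, except with conditional probability $O(e^{-ad})$, it lasts at least $d$ steps and is followed by phase $n+1$ with depth $1.2d$. Here $a>0$ and the implied constants do not depend on $n$ or $d$.

While $v\ge\frac78$, the objective (13) is separable and the derivative in $v$ equals $v$. By (14), the first stepsize of $v$ is at most $4e^{-d}$. Since $2\log\varphi<1$, this block remains above $\frac78$ for at least $2d$ of its updates.

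From its second update on, its secant is $1$. Its stepsizes are therefore nondecreasing, and from the third update on they grow by a factor of at least $\sqrt2$ until they reach $\frac12$. So $v$ almost surely falls below $\frac78$. The stepsizes used to do so sum to at least $0.1$. The last of them either equals $\frac12$ or is at least one fifth of the sum, so it is at least $1/50$.

By Hoeffding's inequality, $w$ receives at least $1.9d$ updates in this period, except with probability $O(e^{-ad})$. Its secants lie in $[0.99,1.01]$. This includes the first one, because the moves of $v$ have not changed its derivative. After $O(1)$ updates its stepsize stays at least $1/2.02$, and each further update multiplies $w-\varepsilon$ by a factor in $(0,0.52]$. When $v$ falls below $\frac78$, both $w-\varepsilon$ and the last step of $w$ are therefore

$$O(0.52^{1.9d})=O(e^{-1.24d}).$$

Except with probability $O(e^{-ad})$, the block $w$ now receives at most $0.01d$ updates before $v$ receives $13$ more. By (14), throughout that time $|w-\varepsilon|$ and the steps of $w$ are at most

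$$O(3^{0.01d}e^{-1.24d})\le\varepsilon e^{-1.2d}.\tag{15}$$

Until the phase ends, the derivative $w-\varepsilon\chi(v-1)$ stays positive. Indeed, updates of $w$ multiply it by $1-\alpha_j>0$, and updates of $v$ cannot decrease it. Thus no step vanishes.

While $v>\frac34$, the derivative in $v$ lies in $[\frac12,v]$. If the previous step of $v$ had length at least $1/100$, then (15) and smoothness bound its next secant by $2$. Inductively, its stepsizes remain at least $1/50$ and its steps at least $1/100$. The phase therefore ends within these $13$ updates. By (14), it ends with $0.1<v\le\frac34$.

The coordinates of level $n+1$ are $(w/\varepsilon,v/\varepsilon)$, so (15) proves the claim.

**Step 3: all phases.** Take $x_{-1}=(1,\varepsilon(1+e^{-d}))$ with $d$ large. Then $x_0=(\frac12,\varepsilon(1+e^{-d}/2))$, which starts phase $1$ with depth $d$. On the event used in Step 2, the first block has $L_1=1$ and $\theta_1=1$, while the second has $\theta_1\le e^{-d}$. This verifies the assumption of Step 1.

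The total failure probability is $\sum_{k\ge0}O(e^{-a(1.2)^kd})$, which is below $\delta$ for large $d$. Outside this event, phase $n$ lasts at least $(1.2)^{n-1}d$ steps, and $\|x_t\|\ge\frac34\varepsilon^n$ until it ends. A time $t$ in phase $n\ge2$ therefore satisfies $t\ge(1.2)^{n-2}d\ge(1.2)^n$. The theorem follows with $c=\frac34\varepsilon$ and $p=\log(1/\varepsilon)/\log1.2$. □
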